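# The curse of dimensionality for nearly linear-quadratic regulators is $\exp(\Theta(\ell^2 d))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearly linear-quadratic regulator is a linear system with quadratic cost, perturbed by a combination of $d$ kernels with a small Lipschitz constant $\ell$. Existing guarantees find the best controller in a prescribed parametric class. We determine how hard it is to compete with the best of *all* causal controllers when the system is driven by Gaussian noise. The answer is governed by $k=1+\ell^2d$. The Riccati controller loses $O(k)$ per step. For every fixed $\eta>0$, we reduce this loss to $\eta k$ with $e^{O(k)}$ model queries per step, whatever the state dimension, control dimension and horizon. No convexity or bound on second derivatives is needed. The exponent is optimal: in the worst case, $e^{\Omega(k)}$ queries are needed to improve appreciably on the Riccati controller, and under Gap-ETH explicit kernels require $e^{\Omega(k)}$ time. Plain policy gradient has a separate threshold, at $\ell^2d\asymp1$.

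## 1 Introduction

The linear quadratic regulator (LQR) is the standard test case for reinforcement learning with continuous states and actions. Its optimal controller comes from a Riccati equation, and policy gradient finds it in polynomial time [3]. General nonlinear control lies at the other extreme, with worst-case complexity exponential in the dimension [4].

Han, Razaviyayn and Xu [1], building on Qu et al. [2], study a model between the two. They add a term $C\phi(x)$, made of $d$ kernels, to linear dynamics, and ask how far one can depart from linearity while keeping the good behavior of LQR. They prove that, if the first and second derivatives of $\phi$ are small enough, policy gradient from a Riccati initialization finds the best controller of the form $u=-K_1x-K_2\phi(x)$. However, the optimal feedback need not have this form. Their conditions are also only sufficient, so they do not show where tractability ends.

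**Our Contributions.** For the model with Gaussian process noise, we locate the boundary of tractability against the unrestricted optimum. Let $\ell$ be the Lipschitz constant of $C\phi$, assumed to be below a dimension-free constant, and put $k=1+\ell^2d$. For small fixed $\eta$, reaching excess cost $\eta k$ has complexity $e^{\Theta(k)}$ (Theorems 4.3–4.5). Together with Theorem 4.6, this gives three regimes in state dimension $n$.

| Size of $\ell^2d$ | What is possible |
|---|---|
| Below a small constant | Policy gradient converges linearly to the unrestricted optimum, up to an error $e^{-c/\ell^2}$. |
| From a large constant to $O(\log n)$ | Policy gradient can stall, but our algorithm takes polynomial time for each fixed $\eta$. |
| Much larger than $\log n$ | In the worst case, polynomially many queries give no appreciable gain over the Riccati controller. |

Both bounds come from one mechanism. The state has length about $\sqrt d$ in the directions where the nonlinearity acts. The quadratic cost therefore turns an $\ell$-Lipschitz perturbation into a running cost of slope $\ell\sqrt d$. The optimal correction to the Riccati controller has at most this size, and the noise imitates such a correction with probability $e^{-O(k)}$. We deduce that a single minibatch policy gradient step from the Riccati controller lands near the *globally* optimal action with probability $e^{-O(k)}$. Conversely, the same amplification lets us plant hard nonconvex costs of slope $\ell\sqrt d$.

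**Related Work.** Three lines of work are relevant.

First, the closest results are [1, 2]. They concern noiseless dynamics and optimality within a finite-dimensional policy class. We take the kernel model and the initialization from [1]. Reisinger, Stockinger and Zhang [5] prove linear convergence of policy gradient over feedback functions for certain continuous-time problems. Our proof of Theorem 4.6(a) follows their strategy of keeping the iterates uniformly Lipschitz.

Second, Kakade et al. [6] show that kernelized regulators with Gaussian noise can be learned with polynomially many samples, given a planning oracle. We determine the cost of planning in the nearly linear case.

Third, sparse sampling [7] and multilevel methods [8, 9] plan from a single state with finitely many actions. For continuous actions, Lee et al. [11] refine tree search with value gradients. The guarantees of Lev-Yehudi and Indelman [10] assume a proposal distribution that puts mass near an optimal action. Our Lemma 5.4 constructs such a proposal with dimension-free mass. Its proof combines the costate equation with Maurey's averaging argument [12] and the change of measure familiar from path-integral control [13]. Our query lower bound uses the classical idea of hiding a well [14].

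**Notation.** We write $|\cdot|$ for the Euclidean norm and $\partial f$ for a Jacobian. Constants, including those implicit in $\lesssim$ and $O(\cdot)$, depend only on the number $\Gamma$ in Assumption 4.1. We use two standard facts [19]: a $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$, and it exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$.

## 2 Problem Setup

The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^p$ satisfy
$$x_{t+1}=Ax_t+Bu_t+f(x_t)+w_t,\qquad f=C\phi,\qquad x_0=0,$$
where $\phi:\mathbb R^n\to\mathbb R^d$ and the $w_t$ are independent $\mathcal N(0,I_n)$ vectors. Let $P\succ0$ solve the Riccati equation
$$P=Q+A^\top PA-A^\top PBG^{-1}B^\top PA,\qquad G=R+B^\top PB.$$
The cost per step of a policy $\pi$ is
$$\mathcal C(\pi)=\frac1T\,\mathbb E\Big[\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T\Big].$$
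We write $\mathcal C^*$ for its infimum over all causal policies, including randomized and history-dependent ones. Our upper bounds are uniform in $T$. The *Riccati policy*, which is the initialization of [1], is
$$\pi^{\rm lin}(x)=-G^{-1}B^\top P\,(Ax+f(x)).$$

We study planning, so the matrices are known. A *query* at a point $x$ returns $f(x)$ and $\partial f(x)$. If $A,B,C$ are unknown but noiseless transitions can be simulated, the regression in [1, Section 4.1] recovers them under the assumptions stated there.

## 3 Proposed Algorithm

**Removing the Linear Part.** Let $\Pi$ be the orthogonal projection onto the range of $C$, and set
$$\bar B=BG^{-1/2},\qquad S=I-\bar B\bar B^\top P,\qquad F(x)=S(Ax+f(x)),$$
$$q(x)=\Pi PS(2Ax+f(x)),\qquad g(x)=f(x)^\top q(x).$$
We use the correction $a_t=G^{1/2}(u_t-\pi^{\rm lin}(x_t))$ as the action. Lemma 5.1 shows that
$$x_{t+1}=F(x_t)+\bar Ba_t+w_t,\qquad \mathcal C(\pi)=\operatorname{Tr}P+\frac1T\,\mathbb E\sum_{t<T}\big(|a_t|^2+g(x_t)\big).\tag{3.1}$$

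**Clipping.** Let $\chi_b(v)=v$ for $|v|\le b$, and $\chi_b(v)=(2b-b^2/|v|)\,v/|v|$ otherwise. This map is $C^1$ and $1$-Lipschitz, and $|\chi_b(v)|\le\min(|v|,2b)$. Given a parameter $s\ge d$, put
$$b=c_1\sqrt s,\qquad \bar g(x)=\chi_{\ell b}(f(x))^\top\chi_b(q(x)),\qquad L=32\Gamma^2\ell b,\qquad \rho=1-\tfrac1{4\Gamma}.$$
The constant $c_1\ge1$ is fixed in Lemma 5.3. Thus $L\asymp\ell\sqrt s$. Let $\bar{\mathcal C}$ be the cost (3.1) with $\bar g$ in place of $g$, and let $\bar{\mathcal C}^*$ be its infimum.

The optimal values of the clipped problem, with $h$ steps remaining, are given by $V_0=0$ and
$$U_h(\zeta)=\mathbb EV_h(\zeta+w),\qquad \mathcal Q_h(x,a)=\bar g(x)+|a|^2+U_{h-1}(F(x)+\bar Ba),\qquad V_h(x)=\min_a\mathcal Q_h(x,a).$$
Write $\mathcal A_h=\mathcal Q_h-V_h\ge0$. By telescoping, every causal policy started at $x$ satisfies
$$\mathbb E\sum_{t<h}\big(|a_t|^2+\bar g(x_t)\big)=V_h(x)+\mathbb E\sum_{t<h}\mathcal A_{h-t}(x_t,a_t).\tag{3.2}$$

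**Policy Gradient.** For a feedback policy $\pi=(a_h)_{h\le T}$, let $V^\pi_h,U^\pi_h,\mathcal Q^\pi_h$ be the corresponding functions when $\pi$ is followed. Policy gradient over feedback functions is the update
$$a_h^+(x)=a_h(x)-\tfrac12\nabla_a\mathcal Q^\pi_h(x,a_h(x))=-\tfrac12\bar B^\top\nabla U^\pi_{h-1}\big(F(x)+\bar Ba_h(x)\big).\tag{3.3}$$
Let $\pi^{(j)}$ denote its iterates from $\pi^{(0)}=\pi^{\rm lin}$, that is, from $a\equiv0$.

The first step is easy to sample. A *rollout* from $(x,h)$ is a path $x_0=x$, $x_{t+1}=F(x_t)+w_t$, ending at $x_{h-1}$. Its costates are
$$\lambda_h=0,\qquad \lambda_t=\nabla\bar g(x_t)+\partial F(x_t)^\top\lambda_{t+1}\quad(1\le t<h).$$
With $M$ independent rollouts, the minibatch version of the first step is
$$\hat a=-\frac1{2M}\sum_{i=1}^M\bar B^\top\lambda_1^{(i)}.\tag{3.4}$$

**Searching Among Gradient Steps.** Our algorithm draws many such steps and selects the best by sparse sampling [7].

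> **Algorithm 1:** $\mathrm{Search}(x,h)$, with parameters $M,J,N$.
>
> 1. If $h=0$, return the value $0$.
> 2. Draw independent candidates $a^1,\dots,a^J$ from (3.4).
> 3. For each $i$, call $\mathrm{Search}(F(x)+\bar Ba^i+w,\,h-1)$ for $N$ independent Gaussian vectors $w$, with fresh randomness in every call. Let $\hat{\mathcal Q}_i$ be $\bar g(x)+|a^i|^2$ plus the average of the returned values.
> 4. Return the value $\min_i\hat{\mathcal Q}_i$ and a candidate attaining it.

The controller divides time into blocks of length $H$, the last of which may be shorter. At each time it plays the action returned by $\mathrm{Search}(x_t,h)$, where $h$ is the number of steps left in the current block.

## 4 Main Results

**Assumption 4.1.** The pair $(A,B)$ is stabilizable, $R\succ0$, $Q\succeq I$, and $P\preceq\Gamma I$.

The condition on $Q$ is a normalization. The number $\Gamma$ measures how hard the linear part is to control.

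**Assumption 4.2.** The map $f=C\phi$ is $C^1$ and $\ell$-Lipschitz. For some orthogonal projection $W$ of rank at most $d$, it satisfies $|f(x)|\le\ell(\sqrt d+|Wx|)$.

The growth condition covers three basic cases:

- an arbitrary $\ell$-Lipschitz $C^1$ map with $f(0)=0$, taking $d=n$ and $C=W=I$;
- bounded kernels with $\|C\|\le1$ and $|\phi_i|\le\ell$, such as the kernels $\ell\sin x$ used in [1];
- networks with one hidden layer of $d$ units and $f(0)=0$.

Throughout, $k=1+\ell^2d$. The technical lemmas used below are proved in Section 5.

### 4.1 Competing with the Unrestricted Optimum

**Theorem 4.3.** There is $\ell_0=\ell_0(\Gamma)>0$ such that the following hold under Assumptions 4.1 and 4.2, for all $0<\ell\le\ell_0$ and all $n,p,d,T$.

(a) $\mathcal C(\pi^{\rm lin})-\mathcal C^*\lesssim k$.

(b) For every $\eta\in(0,1)$, the controller of Section 3, with suitable parameters, satisfies
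$$\mathcal C(\pi)-\mathcal C^*\le\eta k.$$
It makes $\exp(O(k/\eta^7))$ queries per step, with $\mathrm{poly}(n,p)$ arithmetic operations and Gaussian draws per query.

*Proof.* (a) Take $s=k/\ell^2$. Lemma 5.2 gives $\mathcal A_h(x,0)\le L^2/4$. By (3.2) and Lemma 5.3, the excess cost is at most $L^2/4+e^{-s}\lesssim k$.

(b) Take $s=k/\ell^2+\log(2/\eta)$, so that $1\le L^2\lesssim k\log(e/\eta)$. Set
$$H=\Big\lceil\frac{2(22+4\Gamma)L^2}{\eta k}\Big\rceil,\qquad M=H^4,\qquad J=\big\lceil2e^{MHL^2/4}\log M\big\rceil,\qquad N=\lceil\Gamma JM\rceil.\tag{4.1}$$
Consider a block of length $h\le H$ starting at time $t$. By Lemma 5.5 and (3.2), our expected clipped cost on this block is at most
$$\mathbb EV_h(x_t)+22L^2h/H.$$

Run the optimal $T$-step policy of the clipped problem with the same process noise, and call its trajectory $x_t^*$. Both policies use actions of norm at most $L/2$. Lemma 5.1 gives
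$$|x_{t+1}-x^*_{t+1}|_P\le\rho|x_t-x_t^*|_P+L,$$
where $|x|_P^2=x^\top Px$. Hence $|x_t-x^*_t|_P\le4\Gamma L$ at all times. Since $V_h$ is $L$-Lipschitz in this norm,
$$\mathbb EV_h(x_t)\le\mathbb EV_h(x_t^*)+4\Gamma L^2.$$
By (3.2), $\mathbb EV_h(x_t^*)$ is at most the optimal policy's expected clipped cost on the block. The extra term is absent in the first block, and there are at most $T/H$ other blocks. Summing and applying Lemma 5.3, we obtain
$$\mathcal C(\pi)-\mathcal C^*\le(22+4\Gamma)L^2/H+e^{-s}\le\eta k.$$

One decision involves at most $(JN)^H$ calls with $h\ge1$. Each makes at most $1+JMH$ queries of its own. Since $H\lesssim\eta^{-1}\log(e/\eta)$, the logarithm of the total is $O(H^6L^2)=O(k/\eta^7)$. ∎

### 4.2 Matching Lower Bounds

The next result allows unlimited computation, and it allows the controller to learn from its own trajectory.

**Theorem 4.4.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\ell\le1/2$, $\ell^2d\ge\kappa_0$ and $n=3d$. There are matrices satisfying Assumption 4.1 with $\Gamma=2$, and a finite family of smooth maps $f$ satisfying Assumption 4.2 and $f(0)=0$, for which the following holds.

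Let $2\le T\le e^{ck}$. Any randomized controller that knows the family and makes at most $e^{ck}$ queries in total satisfies, on some member of the family,
$$\mathcal C(\pi)\ge\mathcal C(\pi^{\rm lin})-e^{-ck}\qquad\text{and}\qquad\mathcal C(\pi)\ge\mathcal C^*+ck.\tag{4.2}$$

In particular, consider arbitrary $\ell$-Lipschitz $C^1$ perturbations with $f(0)=0$, and fix a small $\eta$. Theorems 4.3 and 4.4 show that excess cost $\eta(1+\ell^2n)$ is attainable with polynomially many queries per step **if and only if**
$$\ell=O\big(\sqrt{\log n/n}\big).$$

*Proof.* Put $\kappa=\ell^2d$. Lemma 5.6 associates an admissible system to every smooth $\psi:\mathbb R^d\to\mathbb R$ with $|\psi|\le\kappa$ and $|\nabla\psi|\le\sqrt\kappa$. In that system $\pi^{\rm lin}=0$ and
$$\mathcal C(\pi)=4d+\frac1T\,\mathbb E\Big[\sum_{t=0}^{T-1}2|u_t|^2+\sum_{t=1}^{T-1}\tilde\psi(y_t)\Big],\qquad\tilde\psi=\psi+\frac{\sinh1}{4d}\psi^2,\tag{4.3}$$
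where $y_t$ is $u_{t-1}$ plus a fresh standard Gaussian vector.

Let $\tau=\sqrt\kappa/1000$. Fix a smooth, $1$-Lipschitz function $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[3,\infty)$. For $\theta\in\{\pm d^{-1/2}\}^d$, define
$$\psi_\theta(y)=-1000\tau^2\,\omega\big(\theta^\top\sin y/\tau\big),$$
with the sine taken entrywise. This function is admissible, and $\psi_\theta\le\tilde\psi_\theta\le\psi_\theta/2\le0$. In particular, $\mathcal C(\pi^{\rm lin})\le4d$.

*The optimum is much lower.* For $u=8\tau\theta$, the variable $\theta^\top\sin(u+w)$ has variance at most $1$ and mean
$$e^{-1/2}\sqrt d\,\sin(8\tau/\sqrt d)\ge4\tau.$$
For $\tau\ge2$, it is therefore at least $3\tau$ with probability at least $3/4$. Thus
$$2|u|^2+\mathbb E\tilde\psi_\theta(u+w)\le128\tau^2-375\tau^2.$$
Playing $u$ up to time $T-2$, and then $0$, gives $\mathcal C^*\le4d-120\tau^2$.

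*The gain cannot be found.* Draw $\theta$ uniformly. Run the controller, with its query cap, on the system $f=0$. The points it queries or visits are independent of $\theta$. For each such point, Hoeffding's inequality gives $\mathbb P(\theta^\top\sin y\ge\tau)\le e^{-\tau^2/2}$.

If none of these events occurs, the run on $\psi_\theta$ with the same randomness is identical, and every term $\tilde\psi_\theta(y_t)$ vanishes. Otherwise each such term is still at least $-1000\tau^2$. If $T$ and the number of queries are at most $e^{\tau^2/4}$, a union bound gives
$$\mathbb E_\theta\,\mathcal C(\pi)\ge4d-2000\tau^2e^{-\tau^2/4}.$$
Some $\theta$ satisfies the same inequality. This proves (4.2) for small $c$ and large $\kappa_0$. ∎

The obstruction persists when the kernels are written out explicitly. We use the following form of the PCP theorem [15, 16]. Consider 3-CNF formulas on $m$ variables, each occurring in at most $\Delta$ clauses. For suitable constants $\Delta$ and $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses. The randomized Gap Exponential Time Hypothesis (Gap-ETH) [17, 18] asserts that, for suitable constants, this task needs randomized time $2^{\Omega(m)}$.

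**Theorem 4.5.** There is an absolute constant $\eta_0>0$ such that the following holds for every fixed $\ell\in(0,1/2]$. Consider systems satisfying Assumptions 4.1 and 4.2 with $\Gamma=T=2$, whose kernels are explicit trigonometric polynomials of degree at most four. No randomized polynomial-time algorithm always achieves excess cost $\eta_0k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under Gap-ETH, none does so in time $e^{ck}$, where $c>0$ is independent of $\ell$.

*Proof.* Let $\nu$ be the multilinear polynomial that counts violated clauses on $\{\pm1\}^m$. Set
$$\psi(y)=\frac{20}\delta\,\nu\big(\sqrt e\sin y_1,\dots,\sqrt e\sin y_m\big).$$
Bounded occurrence gives $|\psi|\le c_2m$ and $|\nabla\psi|^2\le c_2m$ for an absolute constant $c_2\ge1$. Take $d=\lceil c_2^2m/\ell^2\rceil$. Then Lemma 5.6 applies, $0\le\tilde\psi-\psi\le m$, and $k\le3c_2^2m$. Multilinearity gives
$$\mathbb E\psi(u+w)=(20/\delta)\,\nu(\sin u),$$
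where $\nu$ reads the first $m$ coordinates.

Suppose $\sigma$ is a satisfying assignment. Take $u_0=\arcsin\sigma$, padded with zeros, and $u_1=0$. Since $2|u_0|^2\le5m$, (4.3) gives $\mathcal C^*\le4d+3m$.

Let $\eta_0=1/(3c_2^2)$. A controller with excess cost $\eta_0k\le m$ must then have $\mathbb E\nu(\sin u_0)\le0.4\delta m$. As $\nu\ge0$ on $[-1,1]^m$, we get $\nu(\sin u_0)\le0.8\delta m$ with probability at least $1/2$.

If every assignment violates at least $\delta m$ clauses, multilinearity gives $\nu\ge\delta m$ on all of $[-1,1]^m$. The controller's first action therefore distinguishes the two cases with one-sided error. Both claims follow. ∎

### 4.3 The Threshold for Plain Policy Gradient

**Theorem 4.6.** There is $c_*=c_*(\Gamma)>0$ such that (a) and (b) hold under Assumptions 4.1 and 4.2 whenever $\ell^2d\le c_*$, with $s=c_*/\ell^2$.

(a) The iterates of (3.3) satisfy $\mathcal C(\pi^{(j)})-\mathcal C^*\le4^{-j}+e^{-c_*/\ell^2}$.

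(b) For every $\epsilon\in(0,1/2]$, excess cost $\epsilon+e^{-c_*/\ell^2}$ is attained with $\epsilon^{-O(1)}$ queries per step.

In the other direction:

(c) If $\ell^2d$ exceeds a large absolute constant, every iterate $\pi^{(j)}$ satisfies (4.2) on every system of Theorem 4.4, for all $T\ge2$ and every clipping level.

*Proof.* Choose $c_*\le\ell_0^2$ small enough that $L\le(1-\rho)/8$. Note that $s\ge d$. Let $a_h^*$ be the optimal feedback of Lemma 5.2. By (5.2), the gradient of $\mathcal Q_h(x,\cdot)$ is $(2+L)$-Lipschitz, so
$$\mathcal A_h(x,a)\le2|a-a^*_h(x)|^2.$$
Lemma 5.7 gives $\sup_{h,x}|a_h^{(j)}(x)-a_h^*(x)|\le2^{-j}L/2$. Lemma 5.8 estimates $a_h^*(x)$ with mean-square error $\epsilon/4$, using $\epsilon^{-O(1)}$ queries. All these actions have norm at most $L$. Parts (a) and (b) now follow from (3.2) and Lemma 5.3.

For (c), use the coordinates of Lemma 5.6. The function $\bar g$ depends only on $(y,z)$, and the next value of $(y,z)$ depends only on the action and the noise. If a policy does not depend on the state, then $V_h^\pi=\bar g+\text{const}$ for $h\ge1$. Its update is again independent of the state:
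$$a_1^+=0,\qquad a_h^+=-\tfrac12\bar B^\top\mathbb E\nabla\bar g(\bar Ba_h+w)\quad(h\ge2).$$
The gradient $\nabla_y\bar g$ vanishes unless $\theta^\top\sin y\ge\tau$, and its norm is at most $\ell(2|z|+\sqrt d)$. If $|a_h|\le1$, this event has probability at most $e^{-(\tau-1)^2/2}$ and is independent of $z$. Therefore, for large $\kappa$,
$$|a_h^+|\le2\sqrt\kappa\,e^{-(\tau-1)^2/2}\le1.$$
By induction, all iterates have norm at most $1$. Equation (4.3) then gives $\mathcal C(\pi^{(j)})\ge4d-1000\tau^2e^{-(\tau-1)^2/2}$, which implies (4.2). ∎

## 5 Proofs

Write $|x|_P=|P^{1/2}x|$, and let $|v|_*=|P^{-1/2}v|$ be the dual norm. Since $P\succeq Q\succeq I$, we have $|x|\le|x|_P\le\sqrt\Gamma|x|$. Lipschitz constants of $F$, $\bar g$, value functions and policies refer to the norm $|\cdot|_P$ on states. Outside Section 5.2, Assumptions 4.1 and 4.2 hold and $\ell\le\ell_0\le1/(4\Gamma^{3/2})$.

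### 5.1 Proof of Theorem 4.3

**Lemma 5.1 (Reduction).** Equation (3.1) holds for every policy of finite cost. Moreover,
$$|\bar Ba|\le|\bar Ba|_P\le|a|,\qquad|\bar B^\top v|\le|v|_*.$$
The map $F$ is $\rho$-Lipschitz, and $\bar g$ is bounded, $C^1$ and $(1-\rho)L$-Lipschitz.

*Proof.* Put $\zeta=Ax+f(x)$. Completing the square gives
$$u^\top Ru+|\zeta+Bu|_P^2=|a|^2+\zeta^\top PS\zeta.$$
The Riccati equation reads $P=Q+A^\top PSA$. Hence
$$x^\top Qx+u^\top Ru+\mathbb E|\zeta+Bu+w|_P^2=|x|_P^2+\operatorname{Tr}P+|a|^2+g(x).$$
Summing over time proves the cost formula. The dynamics follow from the definition of $a$.

The bounds on $\bar B$ follow from $\bar B^\top P\bar B\preceq I$. They show that $P^{1/2}SP^{-1/2}$ is symmetric and lies between $0$ and $I$. Thus $|Sv|_P^2\le v^\top PSv\le|v|_P^2$, and
$$|SAx|_P^2\le x^\top(P-Q)x\le(1-1/\Gamma)|x|_P^2.$$
The Lipschitz constant of $F$ is therefore at most $1-1/(2\Gamma)+\sqrt\Gamma\ell\le\rho$.

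Finally, $\|PSA\|\le\Gamma$ and $\|PS\|\le\Gamma$, so $q$ is $3\Gamma$-Lipschitz in the Euclidean norm. The product rule gives $|\nabla\bar g|_*\le|\nabla\bar g|\le2\ell b+6\Gamma\ell b\le(1-\rho)L$. ∎

**Lemma 5.2 (Value Functions).** Each $V_h$ is $L$-Lipschitz, and $\mathcal Q_h(x,\cdot)$ has a Borel measurable minimizer $a_h^*(x)$. Put $\mu_h(x)=\nabla U_{h-1}(F(x)+\bar Ba_h^*(x))$. Then $\mu_1=0$, $|\mu_h|_*\le L$, and $a_h^*=-\frac12\bar B^\top\mu_h$. Moreover,
$$\nabla U_h(\zeta)=\mathbb E\big[\nabla\bar g(x)+\partial F(x)^\top\mu_h(x)\big],\qquad x=\zeta+w.\tag{5.1}$$
Finally, $\mathcal A_h(x,0)\le L^2/4$ and $\mathcal A_h(x,a)\ge(|a|-L)_+^2$.

*Proof.* If $V_{h-1}$ is $L$-Lipschitz, so is the smooth function $U_{h-1}$. Then $\mathcal Q_h(\cdot,a)$ has Lipschitz constant at most $(1-\rho)L+\rho L=L$, and so does $V_h$. Also,
$$\mathcal Q_h(x,a)-\mathcal Q_h(x,0)\ge|a|^2-L|a|.$$
This gives both bounds on $\mathcal A_h$. It also confines the minimizers of the continuous function $\mathcal Q_h$ to a fixed compact ball, so a Borel selection exists. Stationarity gives the formula for $a_h^*$.

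The $C^1$ function $\mathcal Q_h(\cdot,a_h^*(x))$ lies above $V_h$ and touches it at $x$. Wherever $V_h$ is differentiable, it follows that $\nabla V_h=\nabla\bar g+\partial F^\top\mu_h$. This holds almost everywhere by Rademacher's theorem. Taking a Gaussian expectation proves (5.1). ∎

The next lemma shows that clipping costs little, even against competitors that use very large actions.

**Lemma 5.3 (Clipping).** The constants $c_1$ and $\ell_0$ can be chosen so that, for every $s\ge d$ and every policy with $|a_t|\le L$,
$$\mathcal C(\pi)-\mathcal C^*\le\bar{\mathcal C}(\pi)-\bar{\mathcal C}^*+e^{-s}.$$

*Proof.* First consider any policy of finite cost. Let $\xi_0=0$ and $\xi_{t+1}=SA\xi_t+w_t$. This is a centered Gaussian process with covariance at most $\Gamma^2I$. Define
$$Z_t=\sqrt d+|W\xi_t|+|\Pi PSA\xi_t|.$$
Both matrices here have rank at most $d$ and bounded norm. Hence $\mathbb EZ_t\lesssim\sqrt d$, and $Z_t$ is an $O(1)$-Lipschitz function of a standard Gaussian vector. For a sufficiently large constant $c_3$, the variables $Y_t=(Z_t-c_3\sqrt s)_+$ therefore satisfy $\mathbb EY_t^2\le e^{-s}$.

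Let $v_t=x_t-\xi_t$. Assumption 4.2 gives $|f(x_t)|\le\ell(Z_t+|v_t|_P)$. Consequently,
$$|v_{t+1}|_P\le\rho|v_t|_P+Z_t+|a_t|,\qquad X_t:=\max\big(|f(x_t)|/\ell,\ |q(x_t)|\big)\lesssim Z_t+|v_t|_P.$$
Put $\alpha_t=(|a_t|-\sqrt s)_+$. Unrolling the recursion gives, for a constant $c_4\ge1$,
$$X_t\le c_4(\sqrt s+D_t),\qquad D_t=Y_t+\sum_{i<t}\rho^{t-1-i}(Y_i+\alpha_i).$$
Set $c_1=2c_4$. If $X_t\le b$, then $g(x_t)=\bar g(x_t)$. Otherwise $D_t>\sqrt s$, and
$$|g(x_t)-\bar g(x_t)|\le2\ell X_t^2\le8c_4^2\ell D_t^2.$$
Young's convolution inequality gives $\sum_tD_t^2\lesssim\sum_t(Y_t^2+\alpha_t^2)$. We can thus choose $\ell_0$ so small that $L\le\sqrt s$ and
$$|\mathcal C(\pi)-\bar{\mathcal C}(\pi)|\le\frac12e^{-s}+\frac1{2T}\,\mathbb E\sum_{t<T}\alpha_t^2.$$

By Lemma 5.2 and (3.2), $\bar{\mathcal C}(\pi)-\bar{\mathcal C}^*\ge T^{-1}\mathbb E\sum_t\alpha_t^2$. Combining the last two inequalities gives $\mathcal C^*\ge\bar{\mathcal C}^*-e^{-s}/2$. If $|a_t|\le L$, every $\alpha_t$ vanishes, so $\mathcal C(\pi)\le\bar{\mathcal C}(\pi)+e^{-s}/2$. ∎

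We now prove the central estimate. The action $a_h^*(x)$ below is a global minimizer, however many local minima $\mathcal Q_h(x,\cdot)$ has.

**Lemma 5.4 (One Gradient Step Can Reach the Optimum).** For all $x,h,M$, the step (3.4) satisfies $|\hat a|\le L/2$ and
$$\mathbb P\big(|\hat a-a_h^*(x)|\le L/\sqrt M\big)\ge\tfrac12e^{-MhL^2/4}.$$

*Proof.* Backward induction with Lemma 5.1 gives $|\lambda_t|_*\le L$ on every path. This proves the first claim.

Regard $\hat a$ as a fixed function of $M$ state paths, and let $\mathbb P_0$ be the law of the rollouts. Let $\mathbb P_*$ be the law of $M$ independent *optimally controlled* paths,
$$x_{t+1}=F(x_t)+\bar Ba^*_{h-t}(x_t)+w_t,\qquad x_0=x.$$
By (5.1) and backward induction,
$$\mathbb E_*[\lambda_{t+1}\mid x_0,\dots,x_t]=\mu_{h-t}(x_t)\qquad(0\le t<h).$$
So under $\mathbb P_*$, the vector $\hat a$ averages $M$ independent vectors of norm at most $L/2$ and mean $a_h^*(x)$. By Chebyshev's inequality, the event $E$ in the statement has $\mathbb P_*(E)\ge3/4$.

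The density $d\mathbb P_*/d\mathbb P_0$ is a product of $M(h-1)$ factors $\exp(v^\top w-|v|^2/2)$. In each factor, $w=x_{t+1}-F(x_t)$, and $v=\bar Ba^*_{h-t}(x_t)$ is determined by the past. Since $|v|\le L/2$, its conditional second moment under $\mathbb P_0$ is $e^{|v|^2}\le e^{L^2/4}$. Cauchy–Schwarz now gives
$$\tfrac9{16}\le\mathbb P_*(E)^2\le\mathbb P_0(E)\,e^{MhL^2/4}.\qquad∎$$

**Lemma 5.5 (Accuracy of the Search).** Let $L\ge1$ and use the parameters (4.1). For all $x$ and $1\le h\le H$, the action $a$ returned by $\mathrm{Search}(x,h)$ satisfies $\mathbb E\mathcal A_h(x,a)\le22L^2/H$.

*Proof.* Write $\|\cdot\|_2$ for the root-mean-square norm, and define
$$\gamma=\min_i\mathcal A_h(x,a^i),\qquad D=\max_i|\hat{\mathcal Q}_i-\mathcal Q_h(x,a^i)|.$$
The returned value differs from $V_h(x)$ by at most $\gamma+D$. The returned action has $\mathcal A_h(x,a)\le\gamma+2D$.

On the ball $|a|\le L/2$, the function $\mathcal Q_h(x,\cdot)$ is $2L$-Lipschitz. Thus $\gamma\le2L^2$ always. By Lemma 5.4 and the choice of $J$, we have $\gamma\le2L^2/\sqrt M$ except with probability $1/M$. Hence $\|\gamma\|_2\le3L^2/\sqrt M$.

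Suppose the values returned at depth $h-1$ have root-mean-square error at most $\epsilon_{h-1}$ at every state, with $\epsilon_0=0$. Given the candidates, each $\hat{\mathcal Q}_i$ has bias at most $\epsilon_{h-1}$. By the Gaussian variance bound, its standard deviation is at most $(\sqrt\Gamma L+\epsilon_{h-1})/\sqrt N$. Bounding a maximum of squares by their sum gives
$$\|D\|_2\le\epsilon_{h-1}+(L+\epsilon_{h-1})/\sqrt M.$$
Therefore
$$\|\gamma\|_2+\|D\|_2\le\epsilon_h:=(1+H^{-2})\epsilon_{h-1}+4L^2H^{-2}.$$
For $h\le H$, this recursion gives $\epsilon_h\le4eL^2/H\le11L^2/H$. Finally, $\mathbb E\mathcal A_h(x,a)\le2\epsilon_h$. ∎

### 5.2 Proof of Theorems 4.4 and 4.5

**Lemma 5.6 (Planting a Cost).** Let $\ell\le1/2$ and $\kappa=\ell^2d$. Let $\psi:\mathbb R^d\to\mathbb R$ be smooth, with $|\psi|\le\kappa$ and $|\nabla\psi|\le\sqrt\kappa$. For $x=(y,z,z')\in\mathbb R^{3d}$ and $u\in\mathbb R^d$, set $Q=I$, $R=I$, and
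$$Ax=(0,0,z),\qquad Bu=(u,0,0),\qquad f(x)=(0,0,\phi(x)),\qquad\phi(x)=\frac{\sqrt e}{2d}\,\psi(y)\sin z.$$
Then Assumptions 4.1 and 4.2 hold with $\Gamma=2$ and $W=0$. Moreover, $f(0)=0$, $\pi^{\rm lin}=0$, and (4.3) holds.

*Proof.* The matrix $A$ is nilpotent, and $P=\operatorname{diag}(I,2I,I)$ solves the Riccati equation. Thus $\operatorname{Tr}P=4d$, $G=2I$, $\pi^{\rm lin}=0$ and $a=\sqrt2u$.

The derivatives satisfy $\|\partial_y\phi\|\le\frac{\sqrt e}2\ell$ and $\|\partial_z\phi\|\le\frac{\sqrt e}2\ell^2$. Hence $\|\partial f\|\le\frac{\sqrt e}2\ell\sqrt{1+\ell^2}\le\ell$. Also, $|f|\le\kappa/\sqrt d\le\ell\sqrt d$.

Here $q=(0,0,2z+\phi)$ and $g=2z^\top\phi+|\phi|^2$. For $t\ge1$, the vector $z_t$ is standard Gaussian and independent of $y_t$. A standard Gaussian scalar $Z$ satisfies
$$\mathbb E[Z\sin Z]=e^{-1/2},\qquad\mathbb E\sin^2Z=(1-e^{-2})/2.$$
It follows that $\mathbb E[g(x_t)\mid y_t]=\tilde\psi(y_t)$. Since $g(x_0)=0$, the identity (3.1), whose proof needs no smallness of $\ell$, gives (4.3). ∎

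### 5.3 Proof of Theorem 4.6

In this subsection $L\le(1-\rho)/8$. Let $V$ be $\Lambda$-Lipschitz and $U(\zeta)=\mathbb EV(\zeta+w)$. By Pinsker's inequality, the densities of $\mathcal N(\zeta,I)$ and $\mathcal N(\zeta',I)$ differ by at most $|\zeta-\zeta'|$ in $L^1$. Therefore
$$|\nabla U(\zeta)-\nabla U(\zeta')|_*\le\Lambda|\zeta-\zeta'|_P.\tag{5.2}$$

**Lemma 5.7 (Contraction).** Suppose every $a_h$ is $L$-Lipschitz and bounded by $L$. Then the update (3.3) has the same properties, and
$$\sup_{h,x}|a_h^+(x)-a_h^*(x)|\le\tfrac12\sup_{h,x}|a_h(x)-a_h^*(x)|.$$

*Proof.* The map $\zeta_h=F+\bar Ba_h$ is $(\rho+L)$-Lipschitz, and $V_h^\pi=\bar g+|a_h|^2+U^\pi_{h-1}\circ\zeta_h$. Induction shows that $V_h^\pi$ is $2L$-Lipschitz, because
$$(1-\rho)L+2L^2+2L(\rho+L)\le2L.$$
By (3.3) and (5.2), $a_h^+$ is bounded by $L$ and has Lipschitz constant at most $L(\rho+L)\le L$.

Let $D=\sup_{h,x}|a_h-a_h^*|$ and $r_h=(\nabla U^\pi_{h-1})\circ\zeta_h-\mu_h$. Since $2a_h^*+\bar B^\top\mu_h=0$, we have almost everywhere
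$$\nabla V_h^\pi-\nabla V_h=\partial F^\top r_h+\partial a_h^\top\big(2(a_h-a_h^*)+\bar B^\top r_h\big).$$
The dual norm of this difference is at most $(\rho+L)\sup|r_h|_*+2LD$. Gaussian averaging preserves this bound. Applying (5.2) to $U_h$ then gives
$$\sup|r_{h+1}|_*\le(\rho+L)\sup|r_h|_*+3LD.$$
As $r_1=0$, we obtain $\sup|r_h|_*\le3LD/(1-\rho-L)\le D$. Finally, $a_h^+-a_h^*=-\frac12\bar B^\top r_h$. ∎

The last lemma applies multilevel Picard iteration, as in [8], to the costate equation. Importance weights let every level use the same transition law.

**Lemma 5.8 (Sampling the Optimal Action).** For $\epsilon\le1/2$ and any $h,x$, there is an estimator $\hat\mu$ that uses $\epsilon^{-O(1)}$ queries and satisfies $|\hat\mu|_*\le L$ and $\mathbb E|\hat\mu-\mu_h(x)|_*^2\le\epsilon$. The action $-\frac12\bar B^\top\hat\mu$ therefore has mean-square error at most $\epsilon/4$.

*Proof.* For $|\mu|_*\le L$, put $v=-\frac12\bar B\bar B^\top\mu$ and $\Lambda(\mu)=\exp(v^\top w-|v|^2/2)$. With $x'=F(x)+w$, define
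$$\Psi(\mu,\mu')=\Lambda(\mu)\big(\nabla\bar g(x')+\partial F(x')^\top\mu'\big).$$
By (5.1), $\mu_h(x)=\mathbb E\Psi(\mu_h(x),\mu_{h-1}(x'))$ for $h\ge2$.

We have $\|\Lambda(\mu)\|_2\le e^{L^2/8}\le1+L$. The derivative of $\Lambda$ with respect to $v$, in a unit direction, has second moment at most $e^{|v|^2}(1+|v|^2)\le4$. Hence
$$\|\Lambda(\mu)-\Lambda(\tilde\mu)\|_2\le|\mu-\tilde\mu|_*.$$

We define estimators $\hat\mu^j_h(x)$ recursively. They are zero if $j=0$ or $h=1$. Write $\Psi_i=\Psi(\hat\mu_h^i(x),\hat\mu^i_{h-1}(x'))$, with fresh randomness in each recursive call. Let $Y_0=\Psi_0$ and $Y_i=\Psi_i-\Psi_{i-1}$, where the two terms share $w$. To compute $\hat\mu_h^j(x)$:

1. for each $i<j$, average $N^{j-i}$ independent copies of $Y_i$;
2. add these averages;
3. project onto the ball $|\mu|_*\le L$ in the Hilbert norm $|\cdot|_*$.

The integer $N$ is a constant chosen below.

Let $\epsilon_j$ be the supremum over $h,x$ of the root-mean-square error in $|\cdot|_*$. The first argument of $\Psi_i$ is independent of $w$. The second has conditional error at most $\epsilon_i$ given $w$. Changing the first argument and then the second gives
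$$\big\|\Psi_i-\Psi(\mu_h(x),\mu_{h-1}(x'))\big\|_2\le L\epsilon_i+\rho(1+L)\epsilon_i\le\vartheta\epsilon_i,\qquad\vartheta:=\rho+2L<1.$$
The expectations of the $Y_i$ telescope, and the projection does not increase the error. Thus
$$\epsilon_j\le\vartheta\epsilon_{j-1}+\sum_{i<j}N^{-(j-i)/2}\|Y_i\|_2,$$
where $\|Y_0\|_2\le L$ and $\|Y_i\|_2\le\epsilon_i+\epsilon_{i-1}$ for $i\ge1$.

Put $\beta=(1+\vartheta)/2$, and note that $\epsilon_0\le L$. If $\epsilon_i\le L\beta^i$ for all $i<j$, then $\|Y_i\|_2\le3L\beta^i$ and
$$\epsilon_j\le L\beta^j\Big(\frac\vartheta\beta+\frac3{\beta\sqrt N-1}\Big)\le L\beta^j,$$
provided $N=N(\Gamma)$ is large enough.

Each copy of $Y_i$ uses two queries and at most four recursive calls of level at most $i$. By induction, level $j$ uses at most
$$\sum_{i<j}N^{j-i}\cdot6(7N)^i\le(7N)^j$$
queries. Taking $j=O(\log(1/\epsilon))$ completes the proof. ∎

## 6 Conclusions

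With Gaussian process noise, the effective dimension of a nearly linear-quadratic regulator is $1+\ell^2d$. At fixed accuracy on this scale, competing with all causal controllers has complexity exponential in that quantity. Plain policy gradient succeeds when $\ell^2d$ is small, and searching among stochastic gradient steps attains the optimal order of the exponent beyond that range.

The proofs rely on the noise, so they do not cover the deterministic model of [1]. The lower bounds are worst-case over kernels, and structured kernels may be easier. The dependence on $\eta$ in Theorem 4.3 is large and is not matched by our lower bounds. It remains open whether $e^{O(k)}\,\mathrm{poly}(1/\eta)$ queries suffice.

## References

[1] Y. Han, M. Razaviyayn, R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431, 2023.

[2] G. Qu, C. Yu, S. Low, A. Wierman. Combining model-based and model-free methods for nonlinear control: a provably convergent policy gradient approach. arXiv:2006.07476, 2020.

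[3] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

[4] C.-S. Chow, J. Tsitsiklis. The complexity of dynamic programming. *Journal of Complexity* 5, 1989.

[5] C. Reisinger, W. Stockinger, Y. Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. arXiv:2203.11758, 2022.

[6] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.

[7] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[8] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization* 91, 2025.

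[9] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

[10] I. Lev-Yehudi, V. Indelman. Graph sparse sampling: breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359, 2026.

[11] J. Lee, W. Jeon, G.-H. Kim, K.-E. Kim. Monte-Carlo tree search in continuous action spaces with value gradients. AAAI, 2020.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[13] H. Kappen. Linear theory for control of nonlinear stochastic systems. *Physical Review Letters* 95, 2005.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.

[16] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43, 1991.

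[17] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[18] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
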